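# Last-Iterate Convergence of Anchored Splitting with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the inclusion $0\in F(z)+A_1(z)+\dots+A_m(z)$, in which each maximally monotone operator $A_i$ is accessed through its own resolvent. Even when $F=0$, a stationary method that calls each resolvent once per iteration must store $m-1$ vectors. We ask what rate anchoring can achieve with fewer. We first show that the proximal anchored gradient method of Cai and Zheng keeps its $O(1/\sqrt T)$ last-iterate rate when its resolvent is replaced by the product of the $m$ resolvents. This uses one stored vector. For $F=0$, we then determine the optimal rate of anchored nonexpansive methods with bounded trajectories, for every $m$ and every number $k$ of stored vectors. Up to one logarithm, the rate is one of $T^{-1},T^{-2/3},T^{-4/7},T^{-8/15},\dots,T^{-1/2}$, selected by an explicit function of $m$ and $k$. In particular, the exponent $1/2$ can be improved exactly when $k\ge\log_2m$.

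## 1 Introduction

This paper concerns the monotone inclusion

$$0\in F(z)+A_1(z)+\dots+A_m(z),\tag{1}$$

where $F$ is monotone and Lipschitz and each $A_i$ is maximally monotone. The resolvent of each $A_i$ is available, but that of their sum is not.

**Example 1 (Several constraints).** Let $A_i$ be the normal cone of a closed convex set $\mathcal Z_i$. A solution of (1) solves the variational inequality for $F$ over $\bigcap_i\mathcal Z_i$. An algorithm may project onto each set, but not onto the intersection.

**Example 2 (Several regularizers).** For $\min_x\max_y\Phi(x,y)+\sum_i(g_i(x)-h_i(y))$, with $\Phi$ smooth and convex-concave and $g_i,h_i$ proper closed convex, take $F=(\nabla_x\Phi,-\nabla_y\Phi)$ and $A_i=\partial g_i\times\partial h_i$.

The iterates need not lie in all the domains at once, so their tangent residual can be infinite. We use the *split residual*, which lets each operator be evaluated at a nearby point:

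$$r(z):=\inf_{x_i,\;c_i\in A_i(x_i)}\ \max\Big\{\Big\|F(z)+\sum_ic_i\Big\|,\ \|x_1-z\|,\dots,\|x_m-z\|\Big\}.$$

**Anchored Gradient Descent.** Anchoring [Hal67] pulls the iterate toward the starting point. Ryu, Yuan and Yin [RYY19] combined it with gradient steps, and Surina et al. [SST+26] obtained the rate $O(1/\sqrt T)$ without constraints. For $m=1$, Cai and Zheng [CZ26] proved this rate for

$$z_{t+1}=J_{\alpha_tA}\big[z_t-\alpha_tF(z_t)+\beta_t(z_0-z_t)\big].\tag{P-AGD}$$

**Several Operators and Lifting.** The usual way to handle several resolvents is to *lift*, that is, to store several vectors. Ryu [Ryu20] for $m=3$, and Malitsky and Tam [MT23] in general, proved that a fixed-point encoding which calls each resolvent once needs $m-1$ vectors, and that $m-1$ suffice. Extensions and characterizations appear in [MBG24, ACGN25], and variable step sizes in [ABDT25]. Anchoring a nonexpansive method of this kind gives a fixed-point residual of $O(1/T)$ [SS17, Lie21].

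Less is known below $m-1$ vectors. Passty's product of resolvents [Pas79] stores one vector and converges in the ergodic sense. Last-iterate rates for such incremental methods are known in convex minimization [CD24, VFA26]. We know of none for general monotone operators, and of no result that determines the rate between the two extremes. This leads to our question:

*With $k$ stored vectors and $m$ operators, how fast can the last iterate of an anchored method converge?*

### 1.1 Our Results

**One Vector.** The vanishing steps of P-AGD make lifting unnecessary. Consider the sequential method

$$z_{t+1}=J_{\alpha_tA_m}\cdots J_{\alpha_tA_1}\big[z_t-\alpha_tF(z_t)+\beta_t(z_0-z_t)\big],\qquad\alpha_t=\frac1{L\sqrt{t+2}},\quad\beta_t=\frac2{t+2}.\tag{S-AGD}$$

**Theorem 1.** *Under (A1)–(A3) below, S-AGD satisfies $r(z_T)\le C/\sqrt T$ for all $T\ge1$, where $C$ depends only on $m$ and $L$.*

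**The Full Trade-off.** Now let $F=0$. For $j\ge0$, define

$$\Lambda(k,j):=\max\Big\{b_1\cdots b_j:\ b_l\in\{1,2,\dots\},\ \sum_l(b_l-1)\le k\Big\},\qquad d(m,k):=\min\{j:\Lambda(k,j)\ge m\}.$$

Thus $\Lambda(k,0)=1$ and $\Lambda(k,\infty):=\max_j\Lambda(k,j)=2^k$. If $m>2^k$, we set $d(m,k)=\infty$ and read $2^{-\infty}$ as $0$.

Our main result, Theorem 2, concerns anchored nonexpansive methods with $k$ vectors and bounded trajectories. It shows that, up to one logarithm,

$$\varepsilon^{-(2-2^{1-d})}\ \text{iterations},\qquad d=d(m,k),$$

are necessary and sufficient to reach residual $\varepsilon$. Table 1 gives an example.

| Stored vectors $k$ | 1–6 | 7 | 8 | 9–10 | 11–17 | 18–98 | $\ge99$ |
|---|---|---|---|---|---|---|---|
| $d(100,k)$ | $\infty$ | 7 | 5 | 4 | 3 | 2 | 1 |
| Optimal rate | $T^{-1/2}$ | $T^{-64/127}$ | $T^{-16/31}$ | $T^{-8/15}$ | $T^{-4/7}$ | $T^{-2/3}$ | $T^{-1}$ |

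*Table 1: Optimal last-iterate rates for $m=100$, up to logarithms.*

For $m\ge4$, removing one vector from the minimal lifting lowers the exponent from $1$ to $2/3$. It then stays at $2/3$ down to about $2\sqrt m$ vectors. Below $\log_2m$ vectors, S-AGD is optimal up to a constant.

**Scope.** The lower bound covers the class defined in Section 2.2, which contains the matching algorithms. It allows the coefficients and the order of the operators to change at every iteration, even with full knowledge of the instance. We do not prove it for expansive updates or unbounded trajectories. All constants may depend on $m$.

**Proof Idea.** For Theorem 1 we follow the three steps of [SST+26, CZ26], with the auxiliary vectors $c\in A(z)$ of [COZ24]. The new point is that changing the step size inside a product of resolvents creates errors that add in squares.

For Theorem 2 we describe the stored information by a positive semidefinite form of rank at most $k$. In suitable units, a step of length $h$ needs an eigenvalue of order $h^2$, and building that eigenvalue takes total step length $h^2$. This forces the scales $\ell,\ell^{1/2},\ell^{1/4},\dots$. Spending $b-1$ units of rank at one scale separates the operators into $b$ groups. The algorithm does this along a tree, and Carathéodory's theorem shows that no other use of rank does better. The algorithm borrows smoothing from [Nes05] and growing step sizes from [CP11].

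## 2 Preliminaries

Let $\mathcal H$ be a Euclidean space and $m\ge2$. We assume:

- **(A1)** $F:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, with $L>0$.
- **(A2)** $A_1,\dots,A_m$ are maximally monotone.
- **(A3)** There are $z^\star$ and $c_i^\star\in A_i(z^\star)$ with $F(z^\star)+\sum_ic_i^\star=0$, $\|z_0-z^\star\|\le1$ and $\|c_i^\star\|\le1$.

The two bounds in (A3) fix the units. The letter $C$ denotes a constant that may change between lines. When $F=0$, the function $r$ is $1$-Lipschitz.

### 2.1 Resolvents and Yosida Approximations

We use the following facts about a maximally monotone $A$ [BC17, Chapter 23]. The resolvent $J_{\gamma A}=(\mathrm{Id}+\gamma A)^{-1}$ and the reflection $2J_{\gamma A}-\mathrm{Id}$ are nonexpansive. The Yosida approximation $A^\delta=(\mathrm{Id}-J_{\delta A})/\delta$ is monotone and Lipschitz, so sums of such maps are maximally monotone. We have $c=A^\delta(z)$ if and only if $c\in A(z-\delta c)$. Finally, $\|A^\delta(z)\|\le\|c\|$ for every $c\in A(z)$.

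### 2.2 Anchored Methods with $k$ Vectors

Let $F=0$. A *state* is $Z=(z,w_1,\dots,w_{k-1})\in\mathcal H^k$, with the product norm. A *round* picks distinct indices $i_1,\dots,i_q$, computes in turn

$$x_j=J_{\gamma_jA_{i_j}}(y_j),\qquad c_j=(y_j-x_j)/\gamma_j\qquad(\gamma_j>0),$$

and returns a state $Z^+$. Each of $y_j-z$, $z^+-z$ and $w_l^+$ is a linear combination, with scalar coefficients, of the $w$'s and the $c$'s already computed.

This form says that the round commutes with translations of the problem. A linear scheme has this form exactly when, for zero operators, it fixes $(z,0,\dots,0)$ and makes every call at $z$.

A round is *nonexpansive* if $Z\mapsto Z^+$ is nonexpansive for all spaces $\mathcal H$ and all maximally monotone operators. Products of resolvents are examples. So are the Douglas–Rachford, Ryu and Malitsky–Tam maps, after a linear change of variables.

An *anchored run* with $k$ vectors is a sequence

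$$Z_0=(z_0,0,\dots,0),\qquad Z_{t+1}=\Phi_t\big((1-\beta_t)Z_t+\beta_tZ_0\big),$$

with arbitrary nonexpansive rounds $\Phi_t$ and weights $\beta_t\in[0,1]$. Its last iterate $z_T$ is the first vector of $Z_T$. The run is *$B$-bounded* if $\|Z_t-Z_0\|\le B$ for all $t$ and every resolvent output lies within $B$ of $z_0$.

The next lemma uses the Gram-matrix argument of performance estimation [RTBG20].

**Lemma 1.** *Every nonexpansive round has weights $\omega_j\ge0$ with the following property. Regard $x_j=y_j-\gamma_jc_j$ and $Z^+$ as linear functions of $(Z,c_1,\dots,c_q)$. For all real values of these variables,*

$$|Z^+|^2\le|Z|^2-2\sum_j\omega_jx_jc_j,\qquad z^+=z-\sum_j\omega_jc_j.\tag{2}$$

*Proof.* Give the variables vector values with $\langle x_j,c_j\rangle\ge0$ for all $j$. Extend $\{(0,0),(x_j,c_j)\}$ to a maximally monotone $A_{i_j}$. The round then maps $0$ to $0$ and $Z$ to $Z^+$, so $\|Z^+\|^2\le\|Z\|^2$.

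All these inequalities are linear in the Gram matrix of the variables, which ranges over the positive semidefinite cone. The constraints can hold strictly: take $Z=(1,0,\dots,0)$ and $A_i=\eta\,\mathrm{Id}$ with $\eta>0$ small. Lagrange duality gives the inequality in (2). The difference of its two sides is affine in $z$, so the coefficient of $z$ vanishes. This gives the identity. ∎

## 3 Main Result

**Theorem 2.** *Let $F=0$, $m\ge2$, $k\ge1$ and $d=d(m,k)$.*

*(a) There are $B$ and $C$, depending only on $m$, such that for every $\varepsilon\in(0,\frac12]$ one can choose*

$$T\le C\,\varepsilon^{-(2-2^{1-d})}\log(1/\varepsilon)$$

*nonexpansive rounds on $k$ vectors, and anchor weights, whose run on every instance satisfying (A2)–(A3) is $B$-bounded and has $r(z_T)<\varepsilon$. The logarithm can be omitted if $d\in\{1,\infty\}$.*

*(b) For every $B\ge1$ there is $c=c(m,B)>0$ such that, for all sufficiently small $\varepsilon$, some $m$-dimensional instance satisfying (A2)–(A3) has the following property. Every $B$-bounded anchored run with $k$ vectors and $r(z_T)<\varepsilon$ has*

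$$T\ge c\,\varepsilon^{-(2-2^{1-d})}.$$

Section 4 proves Theorem 1, including boundedness of the run, and so gives (a) for $d=\infty$. Section 5 proves the rest of (a). Section 6 proves (b).

## 4 Proof of Theorem 1

Let $y_t^0$ be the bracket in S-AGD, and set

$$y_t^i=J_{\alpha_tA_i}(y_t^{i-1}),\qquad c_t^i=(y_t^{i-1}-y_t^i)/\alpha_t\in A_i(y_t^i),\qquad S_t=\sum_i\|y_t^i-y_t^{i-1}\|^2.$$

Write $s=t+2$, $u_t=z_t-z^\star$ and $\Delta_t=z_{t+1}-z_t$. Any two of the points $y_t^0,\dots,y_t^m=z_{t+1}$ are within $\sqrt{mS_t}$ of each other.

### 4.1 Step 1: Bounding the Iterates and Their Spread

Monotonicity of $A_i$ gives

$$\|y_t^i-z^\star\|^2+\|y_t^i-y_t^{i-1}\|^2\le\|y_t^{i-1}-z^\star\|^2-2\alpha_t\langle c_i^\star,y_t^i-z^\star\rangle.$$

Sum over $i$ and replace $y_t^i$ by $y_t^0$ in the inner products. This costs at most $2\alpha_tm\sqrt{mS_t}\le S_t/2+2m^3\alpha_t^2$. Since $\sum_ic_i^\star=-F(z^\star)$, completing the square gives, with $g=F(z_t)-F(z^\star)$,

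$$\|u_{t+1}\|^2+S_t/2\le\|(1-\beta_t)u_t+\beta_tu_0-\alpha_tg\|^2+2m^3\alpha_t^2.$$

As $\langle g,u_t\rangle\ge0$, the squared norm on the right is at most $(1-\beta_t)\|u_t\|^2+\beta_t+2\beta_t^2+\frac32\alpha_t^2\|g\|^2$. Hence

$$\|u_{t+1}\|^2+S_t/2\le\Big(1-\frac1{2s}\Big)\|u_t\|^2+\frac Cs.$$

Induction gives $\|u_t\|\le C$. The same inequality then gives

$$S_t\le C(\|\Delta_t\|+1/s).\tag{3}$$

### 4.2 Step 2: Consecutive Differences

Let $\rho=\alpha_{t+1}/\alpha_t$, so that $0\le1-\rho\le1/s$. Define

$$\xi^i=(1-\rho)(y_t^i-z_{t+1}),\qquad e^i=y_{t+1}^i-y_t^i+\xi^i.$$

Then $e^{i-1}-e^i=\alpha_{t+1}(c_{t+1}^i-c_t^i)$. Monotonicity says that $\langle e^{i-1}-e^i,e^i-\xi^i\rangle\ge0$, and therefore

$$\|e^{i-1}\|^2\ge\|e^i\|^2+2\langle e^{i-1}-e^i,\xi^i\rangle+\|e^{i-1}-e^i\|^2\ge\|e^i\|^2-\|\xi^i\|^2.$$

At the two ends, $e^m=\Delta_{t+1}$ and

$$e^0=(\rho-\beta_{t+1})\Delta_t-\alpha_{t+1}\big(F(z_{t+1})-F(z_t)\big)+(\beta_{t+1}-\rho\beta_t)(z_0-z_t).$$

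We have $\rho\ge\beta_{t+1}$, and [CZ26, Lemma 3] gives the scalar bounds

$$\sqrt{(\rho-\beta_{t+1})^2+\alpha_{t+1}^2L^2}\le1-\frac9{8(s+1)},\qquad|\beta_{t+1}-\rho\beta_t|\le\frac2{s^2}.$$

With (A1) and (3), these yield a constant $C_0$ such that

$$\|\Delta_{t+1}\|^2\le\Big[\Big(1-\frac9{8(s+1)}\Big)\|\Delta_t\|+\frac{C_0}{s^2}\Big]^2+\frac{C_0}{s^2}\Big(\|\Delta_t\|+\frac1s\Big).$$

Choose $E\ge\max\{2\|\Delta_0\|,24C_0\}$ with $E^2\ge36C_0(E+1)$. If $\|\Delta_t\|\le E/s$, the bracket is at most $\frac E{s+1}(1-\frac1{16s})$. Its square is at most $\frac{E^2}{(s+1)^2}-\frac{E^2}{36s^3}$, so $\|\Delta_{t+1}\|\le E/(s+1)$. By induction, $\|\Delta_t\|\le E/s$ for all $t$.

### 4.3 Step 3: The Residual

By (3), $\|y_t^i-z_{t+1}\|\le C/\sqrt s$. Moreover,

$$F(z_{t+1})+\sum_ic_t^i=F(z_{t+1})-F(z_t)+\frac{\beta_t(z_0-z_t)-\Delta_t}{\alpha_t}$$

has norm at most $C/\sqrt s$. Thus $r(z_{t+1})\le C/\sqrt s$. ∎

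## 5 Proof of the Upper Bound

Assume $d<\infty$ and fix $\delta\in(0,\frac12]$. Constants in this section depend only on $m$.

### 5.1 Step 1: From Quadratic Forms to Resolvent Calls

We work with quadratic forms in real variables $v=(z,c_1,\dots,c_m)$, ordered pointwise by $\preceq$. A *move* $Q\to Q'$ on index $i$, with weight $\omega>0$ and margin $\theta>0$, is a pair of positive semidefinite forms with the same $z^2$ coefficient such that

$$Q'\preceq Q-2\omega(z-\delta c_i)c_i,\qquad Q+Q'\succeq\theta z^2.$$

If the $z^2$ coefficient is $1$, write $Q=|Vv|^2$, where $V$ has $\operatorname{rank}Q$ rows and first column $(1,0,\dots,0)^\top$. Define $V'$ likewise. A *reference* is a tuple $\hat v=(\hat z,\hat c_1,\dots,\hat c_m)\in\mathcal H^{m+1}$ with $\hat c_i=A_i^\delta(\hat z)$ for all $i$.

**Lemma 2.** *For such a move there is a nonexpansive map, made of linear combinations and one resolvent call to $A_i$, that sends $V\hat v$ to $V'\hat v$ for every reference $\hat v$. Its coefficients do not depend on the operators. On input $Z$, its resolvent output $x$ satisfies*

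$$\|x-J_{\delta A_i}(\hat z)\|\le\sqrt{8/\theta}\,\|Z-V\hat v\|.$$

*Proof.* Put $\xi=z-\delta c_i$. Minimizing $Q$ with $\xi$ and $c_i$ fixed gives a form $\tilde Q=p\xi^2+2g\xi c_i+qc_i^2$. Both $\tilde Q$ and $\tilde Q-2\omega\xi c_i$ are positive semidefinite, so $s:=\sqrt{pq}\ge\max\{|g|,|g-\omega|\}>0$. With $\gamma=\sqrt{q/p}$,

$$\tilde Q=\lambda(\xi+\gamma c_i)^2+\frac{s-g}{2\gamma}(\xi-\gamma c_i)^2,\qquad\lambda=\frac{s+g}{2\gamma}\ge\nu:=\frac\omega{2\gamma}.$$

At a minimizer for $(\xi,c_i)=(\gamma,1)$ we have $Q'\le Q=4\lambda\gamma^2$ and $z\ge\gamma$. The margin condition gives $\lambda\ge\theta/8$.

Since $Q\succeq\lambda(\xi+\gamma c_i)^2$, there is a row vector $a$ with $aVv=\xi+\gamma c_i$ and $|a|^2\le1/\lambda$. Let $D=(I-\nu a^\top a)^{1/2}$. The vector $(DVv,\sqrt\nu(\xi-\gamma c_i))$ has squared norm $Q-2\omega\xi c_i\ge|V'v|^2$. So a matrix $K$ with $\|K\|\le1$ maps it to $V'v$ for all $v$. Define the map by

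$$y=aZ,\qquad x=J_{\gamma A_i}(y),\qquad Z^+=K\big(DZ,\sqrt\nu\,(2x-y)\big).$$

It is nonexpansive because $\|DZ\|^2+\nu\|y\|^2=\|Z\|^2$ and reflections are nonexpansive.

For $Z=V\hat v$, put $\hat\xi=\hat z-\delta\hat c_i=J_{\delta A_i}(\hat z)$. Then $y=\hat\xi+\gamma\hat c_i$, so $x=\hat\xi$ and $Z^+=V'\hat v$. The bound on $x$ follows from $|a|^2\le8/\theta$. ∎

A *schedule* is a chain of moves, divided into rounds within which the indices are distinct. Its *width* is the largest rank of a form at the start or end of a round. By Lemma 2, a schedule of width $k$ with $z^2$ coefficient $1$ defines nonexpansive rounds on $k$ vectors. Taking zero operators and $\hat v=(\hat z,0,\dots,0)$ shows that they have the form required in Section 2.2.

We may *lower* the last form of a schedule to any smaller positive semidefinite form with the same $z^2$ coefficient. The margin $\theta$ is kept if the new form dominates $\theta z^2$, as it always will below.

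### 5.2 Step 2: Moving a Group of Operators

Consider a rooted tree with leaf set $S\subseteq\{1,\dots,m\}$ in which every internal node has at least two children. Its *cost* is the largest value of $\sum(b-1)$ along a root-to-leaf path, where $b$ is the number of children of each internal node on the path. Write $c_S=\sum_{i\in S}c_i$ and $\kappa_j=(128m^5)^{-j}$. For $Q\succeq0$, let $\tau(Q)$ be the largest $\tau$ with $Q\succeq\tau z^2$.

**Lemma 3.** *Let the tree have depth at most $j\le m$ and cost $\chi$. Suppose $\tau=\tau(Q)>0$, $\omega>0$ and $Q\succeq(16\omega^2/\tau)c_S^2$. Then there is a schedule from $Q$ to*

$$Q^{\rm end}=Q-2\omega zc_S+\kappa_j\delta\omega c_S^2$$

*that uses only indices in $S$, each with total weight $\omega$. It has margin $4^{-j}\tau$, width at most $\operatorname{rank}Q+\max\{\chi-1,0\}$, and at most $C(1+\frac\omega{\tau\delta})^{1-2^{-j}}$ rounds.*

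*Proof.* Divide all forms by $\tau$, divide all weights by $\tau\delta$, and use $\delta c_i$ as variables. This reduces the claim to $\tau=\delta=1$. For $0\le\sigma\le\omega$ we then have

$$|2\sigma zc_S|\le\tfrac14z^2+4\omega^2c_S^2\le\tfrac12Q.\tag{4}$$

Both $z$ and $c_S$ vanish on $\ker Q$, so $\operatorname{rank}Q^{\rm end}\le\operatorname{rank}Q$. If the tree is a single leaf, one move suffices.

Otherwise we use induction on $j$. Let $S_1,\dots,S_b$ be the leaf sets of the children of the root. Put $\kappa=\kappa_j$, $f_0=0$, and

$$f_l=c_{S_1}+\dots+c_{S_l},\qquad G=f_1^2+4\sum_{l=2}^bf_l^2,\qquad Q_\sigma=Q-2\sigma zc_S+\kappa\sigma G.$$

By Cauchy–Schwarz,

$$c_{S_l}^2\preceq2G,\qquad G\preceq4m^2\sum_lc_{S_l}^2,\qquad G\preceq4m^2\sum_{i\in S}c_i^2.\tag{5}$$

For $0\le\sigma\le\omega$, we have $Q_\sigma\succeq\frac12z^2+\kappa\sigma G$ and $\operatorname{rank}Q_\sigma\le\operatorname{rank}Q+b-1$. We raise $\sigma$ from $0$ to $\omega$ and finally lower to $Q^{\rm end}$.

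*The first sweep.* Let $\sigma=\min\{\omega,\frac1{2m}\}$. Subtract $2\sigma(z-c_i)c_i$ for each $i\in S$ in turn. Every form obtained dominates $Q-m\sigma z^2\succeq\frac12z^2$. By (5), the last one can be lowered to $Q_\sigma$. If $\sigma=\omega$, we are done in one round.

Each further sweep starts from $Q_\sigma$ with $\frac1{2m}\le\sigma<\omega$ and advances $\sigma$ by some $h$. There are two cases.

*Case 1: some child is not a leaf.* Then $\chi\ge b$. Let $h=\min\{\omega-\sigma,\sqrt{\kappa\sigma}/16\}$, and apply the induction hypothesis to each child with weight $h$. Before child $l$, the form is

$$Q_\sigma-2hzf_{l-1}+\kappa_{j-1}h\sum_{l'<l}c_{S_{l'}}^2\ \succeq\ \tfrac14z^2+\tfrac12\kappa\sigma G\ \succeq\ \tfrac14z^2+64h^2c_{S_l}^2.$$

So the hypothesis applies, with $\tau\ge\frac14$. After the last child, (5) lets us lower to $Q_{\sigma+h}$.

The displayed form has rank at most $\operatorname{rank}Q+b-1$, and each child has cost at most $\chi-b+1$. The width is therefore at most $\operatorname{rank}Q+\chi-1$. The margin is $4^{-j}$, and the sweep takes at most $C(1+\omega)^{1/2-2^{-j}}$ rounds.

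*Case 2: all children are leaves.* Label them $1,\dots,b$. Now $\chi=b-1$, so $Q_\sigma$ may exceed the allowed rank by one. We will end the rounds at forms of lower rank.

Let $\bar Q=Q-2\sigma zc_S+4\kappa\sigma c_S^2$ and $\bar\tau=\tau(\bar Q)$. By (4) and $4\kappa\sigma c_S^2\preceq\frac\kappa{4\omega}Q$, we have $\frac12Q\preceq\bar Q\preceq2Q$. Hence $\bar\tau\in[\frac12,2]$. By maximality of $\bar\tau$, the form $\bar Q-\bar\tau z^2$ has rank $\operatorname{rank}Q-1$.

Let $h_*$ be the positive root of $h^2=\bar\tau\kappa(\sigma+4m^2h)$. Then $h_*\ge\sqrt{\kappa\sigma/2}$. Also $4m^2h_*\le\sigma$, since otherwise $h_*\le16m^2\kappa$ and $\sigma<64m^4\kappa\le\frac1{2m}$. For $h=\min\{h_*,\omega-\sigma\}$ we get

$$h^2/\bar\tau\le\kappa\sigma+4m^2\kappa h\le2\kappa\sigma.\tag{6}$$

Move on $1,\dots,b$ with weight $h$, through the forms

$$Q^l=Q_\sigma-2hzf_l+(h^2/\bar\tau-\kappa\sigma)c_1^2+2h\sum_{i=2}^lc_i^2.$$

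The move inequality holds for $l=1$ by (6), and with equality for $l>1$. The first form is

$$Q^1=(\bar Q-\bar\tau z^2)+\bar\tau(z-hc_1/\bar\tau)^2+4\kappa\sigma\sum_{1<l<b}f_l^2.$$

It is positive semidefinite, of rank at most $\operatorname{rank}Q+b-2$. For $1<l<b$, (6) gives

$$Q^l\succeq\bar\tau z^2-2hzf_l+4\kappa\sigma f_l^2\succeq\tfrac14z^2.$$

Finally, $Q^b\succeq Q-2(\sigma+h)zc_S+4\kappa\sigma c_S^2\succeq\frac12z^2$. So all moves have margin $\frac14$.

If $\sigma+h<\omega$, then $h=h_*$, the first inequality in (6) is an equality, and (5) gives $Q^b\succeq Q_{\sigma+h}$. If $\sigma+h=\omega$, then $\omega\le2\sigma$ and $Q^b\succeq Q^{\rm end}$. We lower accordingly.

End a round at each form $Q^1$ and at $Q^{\rm end}$. Order the first sweep so that it ends with index $1$, and merge that move with the next one by adding their weights. The merged move starts from a form dominating $\frac12z^2$. Every round now uses distinct indices, and the width is at most $\operatorname{rank}Q+\chi-1$.

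*Counting rounds.* In both cases, every further sweep except the last increases $\sqrt\sigma$ by at least a positive constant. There are at most $C(1+\omega)^{1/2}$ sweeps, which gives the stated bound. ∎

### 5.3 Step 3: The Resolvent of a Group

**Lemma 4.** *Let a tree have leaf set $S$, depth at most $j\le m$ and cost $\chi\ge1$. Let $M=\sum_{i\in S}A_i^\delta$ and $\Gamma\in\{\frac12,1\}$. For an input $y$, put $\hat z=J_{\Gamma M}(y)$. There are at most $C\delta^{-(1-2^{-j})}\log(1/\delta)$ nonexpansive rounds on $\chi+1$ vectors that take $(y,0,\dots,0)$ to $(y',0,\dots,0)$, with*

$$\|y'-\hat z\|\le C\delta^2(1+\|y-z^\star\|).$$

*The same holds with target $2\hat z-y$ in place of $\hat z$. All states lie within $C(1+\|y-z^\star\|)$ of $(z^\star,0,\dots,0)$, and all resolvent outputs lie within that distance of $z^\star$.*

*Proof.* Let $\Gamma'=\Gamma\sqrt{1+\delta^4}$ and $\nu_0=\Gamma/\Gamma'$. For $|\nu|\le\nu_0$, the form

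$$R_\nu=(z+\nu\Gamma'c_S)^2+(1-\nu^2)\Gamma'^2c_S^2$$

has rank $2$, and $\tau(R_\nu)=1-\nu^2\ge\delta^4/2$. For $0<\omega\le(1-\nu^2)\Gamma'/4$, Lemma 3 and a lowering take $R_\nu$ to $R_{\nu-\omega/\Gamma'}$. This uses at most $C\delta^{-(1-2^{-j})}$ rounds and width at most $\chi+1$.

The largest allowed $\omega$ decreases $\operatorname{artanh}\nu$ by at least $\frac16$, because $1-\nu^2$ grows by at most a factor $\frac32$ along the way. So $C\log(1/\delta)$ applications lead from $\nu_0$ to either $0$ or $-\nu_0$.

Let $\hat v$ be the reference at $\hat z$, so that $y=\hat z+\Gamma\hat c_S$. Since $\|M(z^\star)\|\le m$, we have $\|\hat z-z^\star\|\le\|y-z^\star\|+m$. Initially $V\hat v=(y,\delta^2\Gamma\hat c_S)$, at distance $\delta^2\|y-\hat z\|$ from the actual state. By Lemma 2, this distance never increases. At the end, the first vector of $V\hat v$ is $\hat z$ or $2\hat z-y$, respectively. Setting the other vectors to zero gives the claimed output.

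All margins are at least $4^{-j}\delta^4/2$. So each resolvent output is within $C\|y-\hat z\|$ of $J_{\delta A_i}(\hat z)$, which is within $\|\hat z-z^\star\|+1$ of $z^\star$.

Each index receives total weight at most $2$, so every form in the schedule satisfies $Q(0,c)\le C|c|^2$. For the reference $v^\star$ at $z^\star$, the point $Vv^\star$ therefore stays within $C$ of $(z^\star,0,\dots,0)$. Since $\|Z-Vv^\star\|$ never increases, the states are bounded as claimed. ∎

For a single leaf $i$, one call is exact and needs no extra vector. Indeed, $J_{\Gamma A_i^\delta}(y)=y-\Gamma A_i^{\Gamma+\delta}(y)$.

### 5.4 Step 4: Anchoring at the Root

Since $\Lambda(k,d)\ge m$, there is a tree with leaves $1,\dots,m$, depth at most $d$ and cost at most $k$. To obtain it, prune the full tree with branching numbers $b_1,\dots,b_d$ and contract nodes with one child. Let $S_1,\dots,S_b$ be the leaf sets of the root's children, and let $M_l=\sum_{i\in S_l}A_i^\delta$.

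**The exact iteration.** We use a Peaceman–Rachford iteration [LM79] on the path with nodes $1,\dots,b$. Store one vector $Y_e$ on each of its $b-1$ edges. To *update* node $l$, of degree $n_l$, let $y$ be the mean of its incident vectors. Compute $\bar x_l=J_{M_l/n_l}(y)$ and replace each incident $Y_e$ by $2\bar x_l-Y_e$. This reflects the mean and negates the deviations from it, so it is nonexpansive.

Let $\mathsf T$ update the odd nodes and then the even nodes. Write $o(e)$ and $v(e)$ for the odd and even ends of $e$. Just before node $l$ is updated, $M_l(\bar x_l)=\sum_{e\ni l}(Y_e-\bar x_l)$. It follows that

$$(Y-\mathsf TY)_e=2(\bar x_{o(e)}-\bar x_{v(e)}),\qquad\sum_lM_l(\bar x_l)=\sum_e(\bar x_{o(e)}-\bar x_{v(e)}).\tag{7}$$

For $e=\{l,l+1\}$, put $\phi_e=(-1)^{l+1}(c_{S_1}^\star+\dots+c_{S_l}^\star)$ and $Y_e^\star=z^\star+\phi_e$. Then $\sum_{e\ni l}\phi_e=(-1)^{l+1}c_{S_l}^\star$. Expand squares, comparing with $z^\star-\phi_e$ between the odd and even updates. This gives

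$$\|\mathsf TY-Y^\star\|^2=\|Y-Y^\star\|^2-4\sum_l\langle M_l(\bar x_l)-c_{S_l}^\star,\bar x_l-z^\star\rangle.$$

For $i\in S_l$, let $c_i=A_i^\delta(\bar x_l)\in A_i(\bar x_l-\delta c_i)$. Monotonicity gives $\langle c_i-c_i^\star,\bar x_l-z^\star\rangle\ge\frac\delta2(\|c_i\|^2-1)$. Hence

$$\|\mathsf TY-Y^\star\|^2\le\|Y-Y^\star\|^2+2\delta\Big(m-\sum_i\|c_i\|^2\Big).\tag{8}$$

Start from $Y^0=(z_0,\dots,z_0)$, let $n=\lceil1/\delta\rceil$, and iterate

$$Y^{s+1}=\frac s{s+2}\mathsf TY^s+\frac2{s+2}Y^0.$$

By (8), $Y^s$ and $\mathsf TY^s$ stay within $C$ of $Y^\star$ for $s\le n$. As in [SS17], nonexpansiveness then gives

$$(s+1)(s+2)\|Y^{s+1}-Y^s\|\le s(s+1)\|Y^s-Y^{s-1}\|+C.$$

Summing shows that $\|Y^{n+1}-Y^n\|\le C\delta$, and thus $\|Y^n-\mathsf TY^n\|\le C\delta$.

Apply (7) and (8) at $Y=Y^n$. The points $\bar x_l$ are within $C\delta$ of each other, $\|\sum_ic_i\|\le C\delta$, and $\sum_i\|c_i\|^2\le C$. To finish, replace each $Y_e$ by $\bar x_{o(e)}$, which is a nonexpansive operation. The mean $z$ of the resulting vectors has $r(z)\le C\delta$, as witnessed by $x_i=\bar x_l-\delta c_i$.

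**The implementation.** Carry out each node operation with Lemma 4, or exactly if the child is a leaf. This uses at most $k$ vectors: $b-1$ for the edges, plus the largest cost of a child.

Store the auxiliary vectors for node $l$ multiplied by $\sqrt{n_l}$, and divide the squared product norm by $b-1$. Choose orthonormal coordinates whose first vector is the mean of the $Y_e$. Every round is then nonexpansive, and the test with zero operators shows that it has the form of Section 2.2. So the procedure is an anchored run.

If the deviation from the exact iteration is $\eta$ before a node operation, it is at most $\eta+C\delta^2(1+\eta)$ afterwards. Anchoring does not increase it. There are at most $C/\delta$ node operations, so the deviation stays below $C\delta$. Thus the run is $C$-bounded and $r(z_T)\le C\delta$.

The children have depth at most $d-1$, so

$$T\le C\delta^{-1}\cdot\delta^{-(1-2^{1-d})}\log(1/\delta).$$

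If $d=1$, all children are leaves and there is no logarithm. Taking $\delta$ to be a small constant multiple of $\varepsilon$ proves Theorem 2(a). ∎

## 6 Proof of the Lower Bound

Constants in this section may depend on $m$ and $B$.

### 6.1 Step 1: The Instance

Let $U=\{u\in\mathbb R^m:\sum_iu_i=0\}$. Let $g_i$ be the projection of the $i$-th coordinate vector onto $U$. Then $\sum_ig_i=0$, $\|g_i\|\le1$, and $\langle g_i,g_j\rangle=-1/m$ for $i\ne j$. Put $\theta=1/(10m(B+1))$ and assume $\varepsilon<\theta/8$.

On $\mathcal H=U\times\mathbb R$, define operators with domain $\{\lambda\ge0\}$ by

$$A_i(u,\lambda)=\big(g_i+\theta\lambda\,\partial\|u\|\big)\times\big(2\varepsilon-\theta\|u\|+N_{[0,\infty)}(\lambda)\big).$$

This is the saddle operator of the Lagrangian $\langle g_i,u\rangle+\lambda(\theta\|u\|-2\varepsilon)$, so it is maximally monotone [Roc70]. Assumption (A3) holds with $z_0=(0,1)$, $z^\star=(0,0)$ and $c_i^\star=(g_i,0)$.

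**Lemma 5.** *If $r(u,\lambda)<\varepsilon$, then $\lambda\le\frac12$.*

*Proof.* Suppose $\lambda>\frac12$, and take witnesses $x_i=(u_i,\lambda_i)$. Then all $\lambda_i>\frac14$. The last coordinate of $\sum_ic_i$ shows that $\theta\sum_i\|u_i\|\ge(2m-1)\varepsilon$, so $\|u\|\ge9\varepsilon$. Each $u_i$ is therefore nonzero and makes an angle of at most $\pi/3$ with $u$. The $U$-part of $\sum_ic_i$ is $\theta\sum_i\lambda_iu_i/\|u_i\|$. Its norm is at least $m\theta/8>\varepsilon$, a contradiction. ∎

### 6.2 Step 2: From a Run to a Low-Rank Walk

Define closed convex cones in $U\times\mathbb R$ by

$$K_i=\{(v,\omega):\|v-\omega g_i\|\le\omega/(10m)\}.$$

Their elements satisfy $\|v\|\le2\omega$.

A *walk with tolerance $\varepsilon$* is a finite sequence of steps. Step $t$ takes a pair $(p_t,P_t)$ to $(p_{t+1},P_{t+1})$, where $p_t\in U$ and $P_t$ is a positive semidefinite operator on $U$ of rank at most $k$. The step has a *size* $\ell_t\ge0$ and at most $m$ *pushes* $(v,\omega)\in\bigcup_iK_i$. We require:

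- **(W1)** $\|P_{t+1}-P_t\|\le\ell_t$, and the pushes of step $t$ have $\sum\omega\le\ell_t$.
- **(W2)** $p_tp_t^\top\preceq P_t$ at all times, and each push of step $t$ has $vv^\top\preceq4(P_t+\ell_tI)$.
- **(W3)** $\|p_{t+1}-p_t+\sum v\|\le\varepsilon\ell_t$, the sum being over the pushes of step $t$.

Write $n$ for the number of steps, $\ell=\sum_t\ell_t$ for the total size, and $\pi$ for the sum of all pushes.

**Lemma 6.** *A $B$-bounded run with $r(z_T)<\varepsilon$ yields a walk with tolerance $\varepsilon$ such that*

$$n\le2T,\qquad\ell\ge\varepsilon^{-2}/8,\qquad\|P_t\|\le C\ell,\qquad\|\pi\|\ge\ell/C.$$

*Proof.* Count anchoring operations and rounds as separate steps. Let $\lambda$ be the last coordinate of the first stored vector. Keep only the steps after the last time at which $\lambda\ge\frac34$. By Lemma 5, they decrease $\lambda$ by at least $\frac14$.

The first kept step is a round, because anchoring preserves $\lambda\ge\frac34$. So each kept anchoring step, of weight $\beta$, increases $\lambda$ by at least $\beta/4$. By (2), a round decreases $\lambda$ by at most $\sum_j\omega_j(2\varepsilon-\theta\|u_j\|)$, where $x_j=(u_j,\lambda_j)$. Let $\Omega$ be the sum of the weights $\omega_j$ over the kept rounds. Summing over the kept steps gives

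$$\tfrac14+\tfrac14\sum\beta+\theta\sum\omega_j\|u_j\|\le2\varepsilon\Omega.\tag{9}$$

Let $\zeta_1,\dots,\zeta_k$ be the $U$-parts of the stored vectors before step $t$. Set

$$p_t=\varepsilon^{-1}\zeta_1,\qquad P_t=\varepsilon^{-2}\sum_l\zeta_l\zeta_l^\top.$$

Then $p_tp_t^\top\preceq P_t$ and $\operatorname{tr}P_t\le B^2\varepsilon^{-2}$. The pushes of a round are $\varepsilon^{-1}(\omega_jc_j^U,\omega_j)$, where $c_j^U$ is the $U$-part of $c_j$. They lie in $K_{i_j}$ because $0\le\lambda_j\le B+1$. Anchoring steps have no pushes.

Put $a_t=4\varepsilon^{-2}\sum_j\omega_j\|u_j\|$, which is zero for an anchoring step. Apply (2) to the components along each unit vector of $U$, using $\|c_j^U\|\le2$. This gives $P_{t+1}\preceq P_t+a_tI$ for rounds, and the same clearly holds for anchoring steps. Hence

$$\|P_{t+1}-P_t\|\le a_t+\operatorname{tr}(P_t+a_tI-P_{t+1})=ma_t+\operatorname{tr}P_t-\operatorname{tr}P_{t+1}.\tag{10}$$

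In (2) we may also replace all the $c$'s after the $j$-th by zero, which leaves $x_1,\dots,x_j$ unchanged. So every partial sum $p=p_t-v_1-\dots-v_j$ satisfies $pp^\top\preceq P_t+a_tI$. Each $v_j$ is a difference of two such sums, so $v_jv_j^\top\preceq4(P_t+a_tI)$.

Define

$$\ell_t=\varepsilon^{-1}\sum_j\omega_j+a_t+\|P_{t+1}-P_t\|+B\varepsilon^{-2}\beta,$$

where $\beta=0$ for a round. Properties (W1) and (W2) follow. Property (W3) holds for rounds by (2), and for anchoring steps because $\|p_{t+1}-p_t\|\le\beta B/\varepsilon$.

By (9) and (10), $\varepsilon^{-2}/8\le\Omega/\varepsilon\le\ell\le C\Omega/\varepsilon$. The last coordinate of $\pi$ is $\Omega/\varepsilon$, and the four bounds follow. ∎

### 6.3 Step 3: Walks with Few Steps

For a subspace $E\subseteq U$ and an integer $q\ge1$, let

$$\mathcal K(E,q)=\sum_{|S|\le q}\Big[\Big(\sum_{i\in S}K_i\Big)\cap(E\times\mathbb R)\Big].$$

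This cone is generated by the combinations of pushes that lie over $E$ and use at most $q$ operators. It is convex. It is also closed, because the norm of every summand is controlled by its nonnegative last coordinate.

**Lemma 7.** *If $E\subseteq E'$ has codimension $s$ in $E'$, then $\mathcal K(E',q)\cap(E\times\mathbb R)\subseteq\mathcal K(E,(s+1)q)$. Moreover, $\mathcal K(\{0\},q)=\{0\}$ for $q<m$.*

*Proof.* Write an element of the intersection as $\sum_S\pi_S$, following the definition of $\mathcal K(E',q)$. The nonnegative vectors $(a_S)$ with $\sum_Sa_S\pi_S\in E\times\mathbb R$ form a cone cut out of an orthant by $s$ linear equations. Its extreme rays have at most $s+1$ nonzero entries. Decomposing the all-ones vector into extreme rays proves the inclusion.

If $j\notin S$, every nonzero $(v,\omega)\in\sum_{i\in S}K_i$ has $\langle v,g_j\rangle\le-0.9\,\omega/m<0$. This proves the second claim. ∎

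Let $\mu_1(P)\ge\mu_2(P)\ge\cdots$ denote eigenvalues, extended by zeros. Consider a sequence of walks with $\ell\to\infty$ and initial operators $P$. We say it has *type* $(e,E)$ if:

- $\mu_e(P)/\ell\to\infty$ (no condition when $e=0$);
- $\mu_{e+1}(P)=O(\ell)$;
- the span of the top $e$ eigenvectors of $P$ converges to $E$.

Every such sequence has a subsequence of some type, and $e\le k$.

**Lemma 8.** *Let $j\in\{1,2,\dots,\infty\}$. Suppose a sequence of walks has type $(e,E)$, tolerance tending to $0$, and $n=o(\ell^{1-2^{-j}})$. Then $\pi$ is at distance $o(\ell)$ from $\mathcal K:=\mathcal K(E,\Lambda(k-e,j-1))$.*

*Proof.* We use downward induction on $e$, for all $j$ at once.

Let $\sigma_t=1+\mu_{e+1}(P_t)$, and let $E_t$ be the span of the top $e$ eigenvectors of $P_t$. Since $\|P_t-P\|\le\ell$, we have $\sigma_t=O(\ell)$ uniformly in $t$. A unit vector $u\perp E_t$ satisfies $u^\top Pu\le\sigma_t+\ell$, which is $o(\mu_e(P))$ if $e\ge1$. Hence $E_t\to E$ uniformly in $t$.

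Choose $M\to\infty$ so slowly that $M=o(\sqrt\ell)$ and $M^5n\ell^{2^{-j}}=o(\ell)$. Cut each walk into consecutive *pieces*. A piece starting at step $t$ ends as soon as its size is at least $M\sqrt{\sigma_t}$. The unfinished remainder has size $O(M\sqrt\ell)=o(\ell)$.

Consider a piece starting at $t$, with size $\ell'$, number of steps $n'$ and sum of pushes $\pi'$. Put $\sigma=\sigma_t$. By (W1) and (W2), its first and last positions $p$, and the $U$-part of each push, lie within

$$2\sqrt{\sigma+\ell'}=o(\ell')$$

of $E_t$. By (W3), the $U$-part of $\pi'$ is also within $o(\ell')$ of $E_t$. Pushes and their sum have norm $O(\ell')$, and $E_t\to E$. So, uniformly over pieces,

$$\text{each push of the piece, and }\pi',\text{ lie within }o(\ell')\text{ of }E\times\mathbb R.\tag{11}$$

We distinguish three kinds of pieces:

- *concentrated* pieces, for which $\ell'>M^2\sqrt\sigma$;
- *slow* pieces, which are not concentrated and have $\sigma\le M^6$ or $n'\ge(\ell')^{1-2^{1-j}}/M$;
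- *fast* pieces, which are all the others.

A slow piece has either $\ell'\le M^5$ or $\ell'\le Mn'(M^2\sqrt\sigma)^{2^{1-j}}$. In both cases, $\ell'=O(M^5n'\ell^{2^{-j}})$. So the slow pieces have total size $o(\ell)$.

We claim that $\operatorname{dist}(\pi',\mathcal K)=o(\ell')$ uniformly over the other pieces. By compactness, it suffices to take one piece from each of infinitely many walks, all of the same kind, with $\pi'/\ell'\to\pi_\infty$, and to show that $\pi_\infty\in\mathcal K$.

*Concentrated pieces.* The steps before the last one have total size less than $M\sqrt\sigma<\ell'/M$. The last step has at most $m$ pushes. Divided by $\ell'$, each converges along a subsequence to a point of some $K_i\cap(E\times\mathbb R)$, by (11). Thus $\pi_\infty\in\mathcal K(E,1)\subseteq\mathcal K$.

*Fast pieces.* There are none if $j=1$, since $n'\ge1$. There are none if $e=k$, since then $\sigma=1$. This covers the base of the induction.

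Otherwise, a fast piece has $\ell'\le M^2\sqrt\sigma<\sigma/M$, so $\mu_{e+1}(P_t)/\ell'\to\infty$. The chosen pieces are themselves walks, with $\ell'\ge M\to\infty$. Along a subsequence they have a type $(e',E')$ with $e'>e$ and $E'\supseteq E$. They also satisfy $n'=o((\ell')^{1-2^{-(j-1)}})$. The induction hypothesis and (11) give

$$\pi_\infty\in\mathcal K\big(E',\Lambda(k-e',j-2)\big)\cap(E\times\mathbb R).$$

By the definition of $\Lambda$,

$$(e'-e+1)\,\Lambda(k-e',j-2)\le\Lambda(k-e,j-1).$$

Lemma 7 now shows that $\pi_\infty\in\mathcal K$, which proves the claim.

Since $\mathcal K$ is a convex cone, summing over the pieces and the remainder gives $\operatorname{dist}(\pi,\mathcal K)=o(\ell)$. ∎

### 6.4 Step 4: Conclusion

Suppose Theorem 2(b) fails. Then, along some sequence $\varepsilon\to0$, the instances of Step 1 admit $B$-bounded runs with $r(z_T)<\varepsilon$ and $T=o(\varepsilon^{-(2-2^{1-d})})$. Lemma 6 turns them into walks of type $(0,\{0\})$ with $n=o(\ell^{1-2^{-d}})$.

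By the definition of $d$, we have $\Lambda(k,d-1)<m$, including when $d=\infty$. Lemmas 7 and 8 therefore give $\|\pi\|=o(\ell)$. This contradicts the bound $\|\pi\|\ge\ell/C$ of Lemma 6. ∎
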